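\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Cover}{\mathrm{Cover}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand\norm[1]{\lVert#1\rVert}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{defi}{Definition}

\begin{document}

\title{Strong-Adversarial-Robust Classifiers Are Shallow Linear Decision Trees}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Shi and Ding proposed to count a perturbation as an attack only if it is small along the signal direction. They showed that a linear classifier can resist such strong-adversarial attacks on a mixture of two Gaussians. We determine which other problems admit such a defense. Let the data in $\R^d$ be any $\sigma$-Lipschitz image of a Gaussian vector, and give every point its own arbitrary $k$-dimensional signal subspace. Allow perturbations of norm $\varepsilon$ whose component in this subspace is at most $\delta$. We prove that for $\varepsilon\ge\sigma d^{1/4+c}$, every classifier agrees on its robust points with a linear decision tree of depth $O(k^2\log^2(\sigma d/\delta))$, outside a set of probability $\exp(-d^c/2)$. Here $k$ and $\log(\sigma/\delta)$ may grow as small powers of $d$. Conversely, on noisy data every shallow tree is robust for all $\varepsilon$. At low signal-to-noise ratio, a problem therefore has a strong-adversarial-robust classifier exactly when a few adaptive linear tests solve it. The exponent $1/4$ of the dimension and the exponent $2$ of $k$ are both optimal.
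\end{abstract}

\section{Introduction}

Accurate classifiers, deep neural networks among them, can be misled by small changes of their input \citep{Szegedy}. Concentration of measure explains why this is hard to prevent. Under many high-dimensional distributions, most points lie close to every set of constant probability, so every nontrivial classifier has adversarial examples \citep{Gilmer,FFF,Shafahi,MDM,Dohmatob}.

\citet{ShiDing} objected that the usual definition also counts perturbations that change the true class. They defined strong-adversarial examples, where the perturbation has norm at most $\varepsilon$ and component at most $\delta$ along the signal direction. For two Gaussian classes with covariance $\sigma^2I_d$, they showed that the Bayes classifier resists these attacks at constant signal-to-noise ratio (SNR), even for $\varepsilon$ of order $\sigma\sqrt d$. For general problems they suggested letting the signal direction vary from point to point, following the gradient of the likelihood ratio. They left the analysis of general classifiers open.

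Which problems can be defended in this sense? The concentration arguments do not answer this, because the short perturbations they produce may point along the signal. An answer should also not depend on one formula for the signal direction. We therefore let the defender choose any $k$ signal directions at each point, with full knowledge of the problem.

In this paper we show that, once $\varepsilon\ge\sigma d^{1/4+c}$, there is essentially one way to be robust. On its robust points, the classifier must be computable by about $k^2$ adaptively chosen linear tests, up to logarithmic factors (Theorem~\ref{thm:tree}). We assume only measurability of the classifier and of the signal directions. The data may come from any Lipschitz generative model, and $\delta$ may be as small as $\sigma\exp(-d^{\Omega(1)})$. Together with a simple converse, this bounds the best strong-adversarial-error rate from both sides by ordinary error rates of linear decision trees (Theorem~\ref{thm:rate}).

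The difficulty is that robustness is a local property. Two independent data points are typically at distance of order $\sigma\sqrt d$, far beyond $\varepsilon$, so their signal directions satisfy no direct constraint. A union bound over signal subspaces also fails: there are $e^{\Omega(kd)}$ essentially different ones, while concentration supplies only $e^{-O(\varepsilon^2/\sigma^2)}$. We pass from the local scale to the global one by alternating a geometric step with an information-theoretic step.

Section~\ref{sec:theo} gives the definitions and derives the main theorems from five lemmas. Section~\ref{sec:ex} shows that the exponents cannot be improved. Section~\ref{sec:disc} discusses earlier work and the implications for defenses. The lemmas are proved in the Appendix.

\section{Strong-Adversarial Rates Analysis of General Classifiers}\label{sec:theo}

We first extend strong-adversarial examples to varying signal subspaces. We then describe robust points through certificates, and use short lists of certificates to bound the error rates.

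\subsection{Definition of Signal Fields and Strong-Adversarial Examples}

Throughout, $\norm{\cdot}$ is the $\ell_2$ norm, $\log$ is the natural logarithm, and a classifier is a Borel map $C:\R^d\to\{+,-\}$.

\begin{defi}
A \emph{signal field of rank $k\ge1$} assigns to each $x\in\R^d$ a subspace $V(x)$ of dimension at most $k$, whose orthogonal projection $P_x$ is a Borel function of $x$. An \emph{$(\varepsilon,\delta)$-strong-adversarial example} of $x$ is a point $x'$ with
\[
\norm{x'-x}\le\varepsilon,\qquad \norm{P_x(x'-x)}\le\delta,\qquad C(x')\ne C(x).
\]
We call $x$ \emph{robust} if it has no such example, and write $A$ for the set of robust points.
\end{defi}

A constant field of rank one gives the definition of \citet{ShiDing}. Their proposed extension is the field spanned by the gradient of the likelihood ratio. The complement of $A$ is a projection of a Borel set, so $A$ is measurable under every distribution.

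\begin{defi}
A distribution $\mu$ on $\R^d$ is \emph{$\sigma$-generated} if it is the law of $G(g)$, where $g$ is a standard Gaussian vector in some $\R^n$ and $G:\R^n\to\R^d$ is $\sigma$-Lipschitz.
\end{defi}

This is the Lipschitz case of the generative model of \citet{FFF}. It includes Gaussians with covariance at most $\sigma^2I_d$ and the uniform distribution on $[0,\sigma]^d$. By \citet{Caffarelli}, it also includes every density $e^{-U}$ with $\nabla^2U\succeq\sigma^{-2}I_d$.

\begin{defi}
A \emph{linear decision tree} is a finite binary tree with a test $\{w\cdot x\ge t\}$, $\norm w=1$, at each internal node and a class at each leaf. Its \emph{depth} is the largest number of tests on a path from the root to a leaf.
\end{defi}

\subsection{The Certificate Sets}\label{sec:cert}

Fix $c\in(0,1/4]$, a classifier, a signal field of rank $k$ and a $\sigma$-generated data distribution. We assume
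\begin{equation}\label{eq:assume}
\varepsilon\ge\sigma d^{1/4+c},\qquad 0<\delta\le\sigma,\qquad K:=k\log(\sigma d/\delta)\le d^{c^2/4}.
\end{equation}
For the derivation we rescale so that $\sigma=1$. Lowering $\varepsilon$ only enlarges $A$, so we take $\varepsilon=d^{1/4+c}\le\sqrt d$. We replace $A$ by a Borel subset of the same probability, and split it into $A_+$ and $A_-$ according to $C$. Put
\[
\Gamma=d/\delta,\qquad m=\lceil 20K\rceil,\qquad H=d^c,
\]
so that $\Gamma^k=e^K$. We take $d$ large in terms of $c$. In particular,
\begin{equation}\label{eq:large}
\Gamma\ge d\ge10,\qquad k\le m\le21K,\qquad m^2\le H\le d/4.
\end{equation}

For $\rho\ge2/\varepsilon$ define
\[
\Omega_\rho=\{x+v:\ x\in A_+,\ P_xv=0,\ \norm v\le2/\rho\}.
\]
All points of $\Omega_\rho$ are classified as `$+$', and $\Omega_\rho$ shrinks as $\rho$ grows. A certificate for a point $y\in A_-$ keeps $y$ away from this set, using vectors that nearly lie in $V(y)$. By a \emph{tuple} we mean $\Lambda=(\ell_1,\dots,\ell_m)\in(\R^d)^m$, and we write $\Lambda(v)=\max_j|\ell_j\cdot v|$.

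\begin{defi}\label{def:cert}
A tuple $\Lambda$ is a \emph{$\rho$-certificate} for $y\in A_-$ if
\begin{itemize}
\item[(a)] $\Lambda(z-y)+\rho\norm{z-y}\ge1$ for all $z\in\Omega_\rho$;
\item[(b)] every $\ell_j$ is within distance $\rho$ of the set $\{u\in V(y):\norm u\le\Gamma\rho\}$.
\end{itemize}
\end{defi}

These conditions are Borel in $(y,\Lambda)$. They are also \emph{stable}: if each vector of a $\rho$-certificate is moved by at most $a$, the result is a $\rho'$-certificate for every $\rho'\ge\rho+a$.

Our aim is one short list of tuples that serves almost all of $A_-$. We first obtain such lists for tightly concentrated distributions, and then for wider ones. The sets $A_\pm$ stay fixed while the distribution varies.

\begin{defi}
$\Cover(s,\rho,L,p)$ is the following statement. For every $s$-generated distribution $\mu$ on $\R^d$ there is a list of at most $e^L$ tuples such that
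\[
\mu\{y\in A_-:\text{ the list contains no $\rho$-certificate for }y\}\le p.
\]
\end{defi}

A scaled basis of $V(y)$ is a certificate for $y$. Discretizing all possible bases gives a first, very long list.

\begin{lem}\label{lem:start}
$\Cover(s,2/\varepsilon,md,0)$ holds for every $s>0$.
\end{lem}

Nearby robust points of opposite classes must nearly share a signal direction, since otherwise their allowed perturbations would meet. A certificate for a `$-$' point can thus be rebuilt, one vector at a time, from the signal subspaces of `$+$' points. Concentration lets one `$+$' point serve almost the whole list at each step. This shortens the list.

\begin{lem}\label{lem:short}
If $\Cover(s,\rho,L,p)$ holds, $L\ge3H$ and $100s\rho\sqrt{mL}\le1$, then $\Cover(s,16\sqrt m\,\rho,H,p+e^{-H})$ holds.
\end{lem}

To increase $s$, we use the fact that a certificate can be guessed in two ways. Given the data point $y$, it lies near the low-dimensional space $V(y)^m$. Given a noisy copy of the Gaussian vector that generated $y$, it lies in a short list. The next lemma says that a vector that can be guessed from each of two correlated Gaussians can also be guessed from neither. Its constants do not depend on either dimension.

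\begin{lem}\label{lem:agree}
Let $X,Y$ be jointly Gaussian standard vectors in $\R^n$ with $\E XY^\top=rI_n$, where $0\le r<1$, and put $M=1/(1-r)$. Let $f,g:\R^n\to\R^N$ be Borel maps with $f$ bounded, let $E\subseteq\R^n$ be Borel, and let $a>0$ and $h\ge1$. If
\[
\Pr[X\in E,\ \norm{f(X)-g(Y)}\le a]\ge e^{-h},
\]
then there is a fixed $u\in\R^N$ with
\[
\Pr[X\in E,\ \norm{f(X)-u}\le4\sqrt M\,a]\ge e^{-18Mh}.
\]
\end{lem}

It follows that we can widen the distribution by a factor $B$ while $\rho$ grows only linearly in $B$.

\begin{lem}\label{lem:lift}
If $\Cover(s,\rho,H,p)$ holds, $p\ge e^{-H}$ and $B>1$, then $\Cover(Bs,22B\sqrt m\,\rho,108B^2H,2p)$ holds.
\end{lem}

Finally, a short list at $s=1$ yields a decision tree. The tree repeatedly picks a robust `$+$' point consistent with the answers so far, and measures the input along the signal subspace of that point.

\begin{lem}\label{lem:tree}
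Suppose that $\Cover(1,\rho,H,p)$ holds and $100\rho\sqrt{3mH}\le1$. Then for every $1$-generated $\mu$ there is a linear decision tree $\mathcal T$ of depth at most $100K^2$ with $\mu\{x\in A:\mathcal T(x)\ne C(x)\}\le p+e^{-H}$.
\end{lem}

\subsection{Decision Trees and Strong-Adversarial Rates}

\paragraph{Structure of robust classifiers}
We now alternate Lemmas~\ref{lem:short} and~\ref{lem:lift}. Set
\[
s_0=\frac{\varepsilon}{200m\sqrt d},\qquad J=\lceil1/c\rceil,\qquad B=s_0^{-1/J},
\]
and for $0\le j\le J$ set
\[
s_j=B^js_0,\qquad \rho_j=\frac{32\sqrt m}{\varepsilon}(352mB)^j,\qquad p_j=(2^{j+1}-1)e^{-H}.
\]
Thus $s_J=1$. For large $d$ we have $d^{-1/2}\le s_0<1$, so $1<B\le d^{c/2}$. Since $J+2\le2/c$ and $m\le21d^{c^2/4}$,
\begin{equation}\label{eq:rho}
\rho_J=6400\,m^{3/2}(352m)^J\frac{\sqrt d}{\varepsilon^2}\le(352m)^{2/c}d^{-2c}=O_c(d^{-3c/2}).
\end{equation}
The factor $\sqrt d/\varepsilon^2$ in \eqref{eq:rho} is the source of the exponent $1/4$.

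We claim that $\Cover(s_j,\rho_j,H,p_j)$ holds for every $j$. For $j=0$, apply Lemma~\ref{lem:short} to the list of Lemma~\ref{lem:start}. This is allowed because $md\ge3H$ and $100s_0(2/\varepsilon)\sqrt{m\cdot md}=1$.

If the claim holds for $j-1$, then Lemma~\ref{lem:lift} gives
\[
\Cover\Big(s_j,\ \frac{\rho_j}{16\sqrt m},\ 108B^2H,\ 2p_{j-1}\Big).
\]
By \eqref{eq:rho},
\[
100s_j\frac{\rho_j}{16\sqrt m}\sqrt{108mB^2H}\le65\rho_JB\sqrt H=O_c(d^{-c/2}),
\]
which is at most $1$ for large $d$. So Lemma~\ref{lem:short} applies and gives the claim for $j$.

Equation~\eqref{eq:rho} also gives $100\rho_J\sqrt{3mH}\le1$ for large $d$. Lemma~\ref{lem:tree} then provides a tree with error at most $2^{J+1}e^{-H}\le e^{-H/2}$. We have proved our main result.

\begin{thm}\label{thm:tree}
For every $c\in(0,1/4]$ there is a $d_0$ such that the following holds for $d\ge d_0$. Let $\mu$ be a $\sigma$-generated distribution on $\R^d$, let $\varepsilon\ge\sigma d^{1/4+c}$ and $0<\delta\le\sigma$, and suppose that $K=k\log(\sigma d/\delta)\le d^{c^2/4}$. Then for every classifier $C$ and every signal field of rank $k$ there is a linear decision tree $\mathcal T$ of depth at most $100K^2$ such that
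\[
\mu\{x:\ x\text{ has no $(\varepsilon,\delta)$-strong-adversarial example and }\mathcal T(x)\ne C(x)\}\le\exp(-d^c/2).
\]
\end{thm}

The depth remains polynomial in $K$ when $K>d^{c^2/4}$. In that case, use binary search to locate the input in a grid of side $\delta/\sqrt d$ covering the ball of equation~\eqref{eq:ball} below. The classifier is constant on every grid cell that contains a robust point. This gives the same error bound with depth at most $2dK\le2K^{1+4/c^2}$.

\paragraph{Strong-adversarial-error rate}
Now let $x$ be a random data vector with class $i\in\{+,-\}$, and let $\nu$ be the law of $x$. Following \citet{ShiDing}, the strong-adversarial-error rate is
\[
p_{s-err}=\Pr[C(x)\ne i\ \text{ or }\ x\text{ is not robust}].
\]
Let $p^*(k,\varepsilon,\delta)$ be its infimum over all classifiers and all signal fields of rank $k$. Let $p_{tree}(D)$ be the infimum of the ordinary misclassification rate over linear decision trees of depth at most $D$.

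The law $\nu$ need not itself be $\sigma$-generated. Put
\[
\Delta=\inf\{\KL(\nu\,\|\,\mu):\ \mu\text{ is $\sigma$-generated}\}.
\]
For a Gaussian mixture $x=\theta+\sigma g$, with an arbitrary random mean $\theta$ independent of $g$, convexity gives $\Delta\le\E\norm{\theta-\E\theta}^2/(2\sigma^2)$. So $\Delta$ is at most half the squared SNR, however many components there are.

For any set $F$, the data processing inequality gives
\begin{equation}\label{eq:dp}
\nu(F)\log\frac1{\mu(F)}\le\KL(\nu\,\|\,\mu)+\log2.
\end{equation}
Hence, for a suitable $\mu$, the exceptional set of Theorem~\ref{thm:tree} has $\nu$-probability at most $2(\Delta+1)d^{-c}$. Outside this set, $\mathcal T$ is correct wherever $C$ is correct and robust.

Conversely, take a tree of depth $D\le k$, and let $V(x)$ be spanned by the normals of the tests on the path of $x$. Suppose that $x$ is farther than $\delta$ from every hyperplane of the tree. Then no perturbation $v$ with $\norm{P_xv}\le\delta$ changes its path, so $x$ is robust for every $\varepsilon$. There are fewer than $2^D$ hyperplanes. If $x$ contains independent additive $N(0,\sigma_1^2I_d)$ noise, it is within $\delta$ of a given hyperplane with probability at most $\delta/\sigma_1$. The two arguments give the following bounds.

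\begin{thm}\label{thm:rate}
Under \eqref{eq:assume} and for $d\ge d_0$,
\[
p^*(k,\varepsilon,\delta)\ge p_{tree}(100K^2)-2(\Delta+1)d^{-c}.
\]
If $x$ contains independent additive $N(0,\sigma_1^2I_d)$ noise, then for all $\varepsilon,\delta$ and all $D\le k$,
\[
p^*(k,\varepsilon,\delta)\le p_{tree}(D)+2^D\delta/\sigma_1.
\]
\end{thm}

Taking $k=D$ and $\delta=2^{-D}/d$ in the second bound, we obtain a characterization.

\begin{cor}\label{cor:equiv}
Consider a sequence of problems with $d\to\infty$, $\sigma=1$, $\Delta\le d^{o(1)}$ and a fixed noise level $\sigma_1>0$. Let $\varepsilon\ge d^{1/4+c}$ for a fixed $c>0$. For each $\alpha\ge0$ the following are equivalent.
\begin{itemize}
\item[(i)] There are $k\le d^{o(1)}$ and $\delta\ge\exp(-d^{o(1)})$ with $\limsup p^*(k,\varepsilon,\delta)\le\alpha$.
\item[(ii)] There is $D\le d^{o(1)}$ with $\limsup p_{tree}(D)\le\alpha$.
\end{itemize}
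\end{cor}

Condition (ii) does not involve $\varepsilon$. In this sense, a problem that can be defended at radius $d^{0.26}$ can be defended at every radius.

\section{Examples and Analysis of the Bounds}\label{sec:ex}

\subsection{The Perturbation Amount}

Take the balanced classes $N(0,\sigma_\pm^2I_d)$ with $\sigma_\pm^2=1\pm a/\sqrt d$ and $a=\log d$. This is a Gaussian version of the concentric spheres of \citet{Gilmer}. Comparison with $N(0,I_d)$ gives $\Delta=O(a^2)$.

A tree of depth $D\le d$ can be simulated by $D$ adaptive measurements along orthonormal directions. Within each class, the results are independent $N(0,\sigma_\pm^2)$ variables. Pinsker's inequality therefore gives
\begin{equation}\label{eq:sphere}
p_{tree}(D)\ge\tfrac12-O\big(a\sqrt{D/d}\big).
\end{equation}
By Theorem~\ref{thm:rate}, under \eqref{eq:assume} every classifier and every signal field have $p_{s-err}\ge1/2-o(1)$.

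Now take $\varepsilon=d^{1/4}$, $\delta=1$ and $V(x)=\mathrm{span}(x)$, and predict `$+$' when $\norm x^2>d$. With probability tending to one, $\pm(\norm x^2-d)\ge a\sqrt d/2$ in class $\pm$, and $\norm x\le2\sqrt d$. An allowed perturbation then changes $\norm x^2$ by at most $2\delta\norm x+\varepsilon^2\le5\sqrt d$. So $p_{s-err}\to0$, although \eqref{eq:sphere} rules out shallow trees. Thus Corollary~\ref{cor:equiv} is false for $c=0$.

Some restriction on the SNR is also needed. With $a=d^{2/5}$, the same classifier is robust in the ordinary sense at radius $a/4$, with probability tending to one. Yet \eqref{eq:sphere} shows that an accurate tree needs depth $\Omega(d^{1/5})$.

\subsection{The Number of Signal Directions}

Let $n=2k^2$, and consider the function on $\{0,1\}^n$ given by
\[
f(a,b)=\bigwedge_{i\le k}\ \bigvee_{j\le k}(a_{ij}\wedge b_{ij}).
\]
At every input, some set of at most $2k$ coordinates forces the value of $f$.

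When one party holds $a$ and another holds $b$, the bounded-error randomized communication complexity of $f$ is $\Omega(k^2)$ \citep{JKS}. That of any linear test is $O(\log n)$ \citep{Nisan}. We can simulate a tree of depth at most $n$ by repeating the protocol for each test $O(\log n)$ times. So a randomized tree with error at most $1/4$ on every input has depth $\Omega(k^2/\log^2k)$. By the minimax theorem, there is a distribution $\pi$ on $\{0,1\}^n$ under which deterministic trees with error at most $1/4$ need this depth.

We now realize $\pi$ approximately by a generator. Let $n'=n+7$. Rounding the probabilities of $\pi$ gives a map $F:\{0,1\}^{n'}\to\{0,1\}^n$ that sends the uniform law to within total variation $0.01$ of $\pi$. Its multilinear extension $\tilde F$ is $n'$-Lipschitz on $[0,1]^{n'}$. Put
\[
\phi(t)=\min\{1,\max\{0,100n't\}\},\qquad \lambda=\frac1{100n'^2},\qquad G(g)=\lambda\tilde F(\phi(g_1),\dots,\phi(g_{n'})).
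\]
Then $G$ is $1$-Lipschitz, and the law of $G(g)/\lambda$ is within total variation $0.02$ of $\pi$.

Let $C$ apply $f$ to the bits $\mathbf 1\{x_j>\lambda/2\}$. At each point of $\lambda\{0,1\}^n$, let the signal subspace be spanned by at most $2k$ forcing coordinates. All these points are robust for $\delta=\lambda/3$ and every $\varepsilon$. A tree that differs from $C$ on robust points of total probability at most $1/5$ must have depth $\Omega(k^2/\log^2k)$.

Finally, pad with zero coordinates until $d$ is a large fixed power of $k$. Then \eqref{eq:assume} holds with $K=O_c(k\log k)$. So the depth $K^2$ in Theorem~\ref{thm:tree} is optimal up to logarithmic factors.

\section{Discussions and Conclusions}\label{sec:disc}

We have characterized, up to polynomial factors, the low-SNR problems that can be defended against large strong-adversarial perturbations. The linear classifier of \citet{ShiDing} is a tree of depth one, and Theorem~\ref{thm:tree} says that every other defense is, on its robust points, a short adaptive sequence of such classifiers. Shi and Ding concluded that a defense must draw on human knowledge of the problem. Our result shows the limit of such knowledge. If no shallow tree solves the problem, then no choice of classifier and signal directions gives a small strong-adversarial-error rate.

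\citet{FFF} proved that ordinary adversarial examples are inevitable under smooth generative models. \citet{Shafahi}, \citet{MDM} and \citet{Dohmatob} gave related results for other concentrated distributions. None of these makes the attacker avoid directions chosen by the defender. \citet{FMF} restrict perturbations to random subspaces and assume a bound on the curvature of the decision boundary. \citet{Khoury} study directions normal to a data manifold, and \citet{Vilucchio} study label-preserving attacks in linear models. To our knowledge, no earlier work characterizes robustness for arbitrary classifiers and arbitrary point-dependent signal subspaces.

The closest mathematical relative of Theorem~\ref{thm:tree} is the fact that a Boolean function with certificates of size $k$ has a decision tree of depth $k^2$ \citep{BlumImp,Tardos}. Lemmas~\ref{lem:short} and~\ref{lem:tree} borrow its strategy of querying a certificate of the opposite class. \citet{Smyth} proved an average-case version. The recent proof of the Aaronson--Ambainis conjecture \citep{Turturean} and the work of \citet{BLS} treat fractional certificates. Those certificates refer to a fixed set of coordinates. Ours involve arbitrary subspaces, and they hold only in balls that may be much smaller than the distance between data points. Lemmas~\ref{lem:agree} and~\ref{lem:lift} and the induction over scales address these two differences.

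For exact agreement, Lemma~\ref{lem:agree} is a standard consequence of hypercontractivity, used on the cube by \citet{BogMos} to limit the extraction of common randomness. We reach approximate agreement through the identity of \citet{GSV}. Lemma~\ref{lem:pot} in the Appendix is the usual determinant argument for the eluder dimension of linear functions \citep{RussoVanRoy}.

Theorem~\ref{thm:tree} extends to $q$ classes by applying it to each binary digit of the predicted class. This multiplies the depth and the error by $\lceil\log_2q\rceil$. Our results concern existence, and do not bound the number of samples needed to learn the tree. The case $\delta=0$, the window $\varepsilon=\sigma d^{1/4+o(1)}$ and other $\ell_p$ norms are not covered here.

\section{Appendix}

We keep the notation of Section~\ref{sec:cert}, including \eqref{eq:large}.

\subsection{Concentration and Shared Signal Directions}

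A ball of radius $a$ in dimension $n$ contains a $b$-net of size at most $(1+2a/b)^n$.

If $\varphi$ is a real $s$-Lipschitz function of a standard Gaussian vector, then $\mathrm{Var}\,\varphi\le s^2$. Moreover, each of the events $\pm(\varphi-\E\varphi)\ge t$ has probability at most $e^{-t^2/(2s^2)}$ \citep{Ledoux}. Let $\mu$ be $s$-generated with mean $\bar x$. The variance bound, applied to each coordinate, gives $\E\norm{x-\bar x}\le s\sqrt d$. Hence
\begin{equation}\label{eq:ball}
\mu(\R^d\setminus S_0)\le e^{-d/2}\le e^{-2H},\qquad\text{where } S_0=\{x:\norm{x-\bar x}\le2s\sqrt d\}.
\end{equation}

\begin{lem}\label{lem:share}
Let $\mu$ be $s$-generated, let $\rho\ge2/\varepsilon$ and $L\ge1$, and let $\mathcal L$ be a list of at most $e^L$ tuples. Let $S,T$ be Borel sets with $\mu(T)\ge e^{-2L}$. Then there are a point $b\in T$ and a Borel set $S^*$ with $\mu(S^*)\le e^{-L}$ that have the following property.

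Let $z=x+v_0$ with $x\in A_+$, $P_xv_0=0$ and $\norm{v_0}\le1/\rho$. Let $y\in(S\cap A_-)\setminus S^*$ have a $\rho$-certificate in $\mathcal L$. Then there are $y'\in S$, $u\in V(y)$ and $w\in V(x)$ with
\[
\norm{y'-b}\le6s\sqrt L,\qquad\norm u\le\Gamma\rho,\qquad\norm{u-w}\le3\rho,\qquad u\cdot(z-y')\ge1-2\rho\norm{z-y'}.
\]
\end{lem}

\begin{proof}
For $\Lambda\in\mathcal L$, let $S_\Lambda$ be the set of points of $S\cap A_-$ for which $\Lambda$ is a $\rho$-certificate. Call $S_\Lambda$ heavy if $\mu(S_\Lambda)\ge e^{-2L}$. Let $S^*$ be the union of the sets $S_\Lambda$ that are not heavy. Then $\mu(S^*)\le e^{-L}$.

For a heavy set, $\dist(\cdot,S_\Lambda)$ vanishes with probability at least $e^{-2L}$. By the lower tail bound its mean is at most $2s\sqrt L$. By the upper tail bound it reaches $6s\sqrt L$ with probability at most $e^{-8L}$. Since $e^Le^{-8L}<\mu(T)$, some $b\in T$ is at distance less than $6s\sqrt L$ from every heavy set.

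Now let $z$ and $y$ be as in the statement. The point $y$ lies in a heavy set $S_\Lambda$, where $\Lambda=(\ell_1,\dots,\ell_m)$. Choose $y'\in S_\Lambda$ with $\norm{y'-b}\le6s\sqrt L$. The compact convex set
\[
\mathcal D=\mathrm{conv}\{\pm\ell_1,\dots,\pm\ell_m\}+\{e:\norm e\le\rho\}
\]
has support function $\Lambda(\cdot)+\rho\norm\cdot$. If $P_xv=0$ and $\norm v\le1/\rho$, then $z+v\in\Omega_\rho$. Condition (a) at $y'$ thus gives $\max_{\ell\in\mathcal D}\ell\cdot(z+v-y')\ge1$ for every such $v$. By the minimax theorem, a single $\ell\in\mathcal D$ works for all of them. That is,
\[
\ell\cdot(z-y')\ge1+\norm{\ell-P_x\ell}/\rho.
\]
Divide $\ell$ by the number $\ell\cdot(z-y')\ge1$. The new $\ell$ still lies in $\mathcal D$, and it satisfies $\ell\cdot(z-y')=1$ and $\norm{\ell-P_x\ell}\le\rho$.

The set in condition (b) at $y$ is convex and symmetric. Hence every point of $\mathcal D$ is within $2\rho$ of it, and there is $u\in V(y)$ with $\norm u\le\Gamma\rho$ and $\norm{u-\ell}\le2\rho$. Take $w=P_x\ell$.
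\end{proof}

The next lemma bounds the number of times that a new direction $u$ can be found.

\begin{lem}\label{lem:pot}
Let $\dim V\le k$ and $\rho>0$. There are no $u_1,\dots,u_m\in V$ and $v_1,\dots,v_m\in\R^d$ such that, for all $j$ and all $i<j$,
\[
\norm{u_j}\le\Gamma\rho,\qquad\norm{v_j}\le\frac1{\rho\sqrt m},\qquad u_j\cdot v_j\ge\frac12,\qquad|u_i\cdot v_j|\le\frac1{\sqrt m}.
\]
\end{lem}

\begin{proof}
Suppose they exist. Projecting onto $V$, we may assume $v_j\in V$. On $V$ define $Q_j=m\rho^2I+\sum_{i<j}u_iu_i^\top$. Then $v_j^\top Q_jv_j\le2$, and the Cauchy--Schwarz inequality gives $u_j^\top Q_j^{-1}u_j\ge1/8$. So $\det Q_{j+1}\ge\frac98\det Q_j$ for each $j$.

On the other hand, $Q_{m+1}\preceq(1+\Gamma^2)Q_1$. Thus $(9/8)^m\le(1+\Gamma^2)^k$. This is impossible, because $m\ge20k\log\Gamma$ gives $(9/8)^m\ge\Gamma^{2.3k}$, and $\Gamma\ge10$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:start}}

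For $y\in A_-$, multiply an orthonormal basis of $V(y)$ by $\sqrt k/\delta$ and pad it with zeros to form a tuple $\Lambda$. Then $\Lambda(v)\ge\norm{P_yv}/\delta$. Every $z\in\Omega_{2/\varepsilon}$ has $C(z)\ne C(y)$. Since $y$ is robust, either $\norm{z-y}>\varepsilon$ or $\norm{P_y(z-y)}>\delta$. Hence
\[
\Lambda(z-y)+\norm{z-y}/\varepsilon\ge1.
\]
Round the first $k$ vectors of $\Lambda$ to a fixed $(1/\varepsilon)$-net of the ball of radius $\sqrt k/\delta$ in $\R^d$. Since $\varepsilon\sqrt k/\delta\le\Gamma$, the result is a $(2/\varepsilon)$-certificate for $y$. The number of possible results is at most $(1+2\Gamma)^{kd}\le e^{2Kd}\le e^{md}$. \qed

\subsection{Proof of Lemma~\ref{lem:short}}

Let $\mu$ be $s$-generated and let $\mathcal L$ be the list given by the hypothesis. Put
\[
\tau=\frac1{4\sqrt m},\qquad\rho'=\frac{4\rho}\tau=16\sqrt m\,\rho,\qquad R=\frac1{\rho'}.
\]
The assumption $100s\rho\sqrt{mL}\le1$ gives $6s\sqrt L\le R$.

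\paragraph{Construction of the list}
We build a rooted tree of candidates. A node of depth $j\le m$ carries vectors $w_1,\dots,w_j$ and a Borel set $S\subseteq S_0$, called its cell. Each function $y\mapsto w_i\cdot y$ varies by at most $\tau$ on $S$. The root has cell $S_0$.

For a node of depth $j<m$, define
\[
\Lambda'=(w_1/\tau,\dots,w_j/\tau,0,\dots,0),
\]
\[
T=\{b\in S:\ \Lambda'(z-b)+\rho'\norm{z-b}<1\text{ for some }z\in\Omega_{\rho'}\}.
\]
The set $T$ is relatively open in $S$, so it is Borel. If $\mu(T)<e^{-2L}$, the node has no children and we discard $T$.

Otherwise, apply Lemma~\ref{lem:share} to obtain $b\in T$ and $S^*$, and discard $S^*$. Fix a point $z=x+v_0\in\Omega_{\rho'}$ that witnesses $b\in T$, where $x\in A_+$, $P_xv_0=0$ and $\norm{v_0}\le2/\rho'\le1/\rho$. Then
\begin{equation}\label{eq:witness}
\norm{z-b}\le R,\qquad|w_i\cdot(z-b)|\le\tau\quad(i\le j).
\end{equation}
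Fix a $\rho$-net of the ball of radius $(\Gamma+3)\rho$ in $V(x)$. For each $w_{j+1}$ in this net, split $S$ according to the value of $\lfloor w_{j+1}\cdot y/\tau\rfloor$, and make each nonempty part a child.

The net can be chosen with at most $(2\Gamma+7)^k\le\Gamma^{2k}$ points. Each of them gives at most $4s\sqrt d\,(\Gamma+3)\rho/\tau+2\le\Gamma^2$ parts. So a node has at most $\Gamma^{4k}$ children, and there are at most $\Gamma^{4km}\le e^{m^2}\le e^H$ nodes of depth less than $m$. Their tuples $\Lambda'$ form the new list.

We also discard the complement of $S_0$, and the points of $A_-$ with no $\rho$-certificate in $\mathcal L$. The total discarded measure is at most
\begin{equation}\label{eq:discard}
p+e^{-2H}+e^He^{-L}\le p+e^{-H}.
\end{equation}

\paragraph{Every remaining point has a certificate}
Let $y\in A_-$ be a point that was not discarded. We follow a path of nodes whose cells contain $y$. Along it we choose vectors $u_i\in V(y)$ with
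\begin{equation}\label{eq:inv}
\norm{u_i}\le\Gamma\rho,\qquad\norm{u_i-w_i}\le4\rho.
\end{equation}
Suppose we are at a node of depth $j-1<m$. If $y\notin T$, we stop. Then $\Lambda'$ is a $\rho'$-certificate for $y$: condition (a) holds by the definition of $T$, and condition (b) follows from \eqref{eq:inv}.

If $y\in T$, then $T$ was not discarded, so the node has points $b,z,x$ as above. Lemma~\ref{lem:share} provides $y'\in S$, $u_j\in V(y)$ and $w\in V(x)$, and we have $\norm w\le(\Gamma+3)\rho$. Let $w_j$ be a net point within $\rho$ of $w$. Then \eqref{eq:inv} holds for $i=j$. We move to the child for $w_j$ whose cell contains $y$.

Put $v_j=z-y'$. By \eqref{eq:witness} and $\norm{y'-b}\le R$,
\[
\norm{v_j}\le2R\le\frac1{\rho\sqrt m},\qquad u_j\cdot v_j\ge1-4\rho R=1-\tau\ge\frac12.
\]
Both $b$ and $y'$ lie in $S$. So for $i<j$,
\[
|u_i\cdot v_j|\le|w_i\cdot(z-b)|+|w_i\cdot(b-y')|+4\rho\cdot2R\le4\tau=\frac1{\sqrt m}.
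\]
By Lemma~\ref{lem:pot} with $V=V(y)$, we cannot make $m$ moves. So we stop at a node of depth less than $m$, and the new list contains a $\rho'$-certificate for $y$. \qed

\subsection{Proof of Lemma~\ref{lem:agree}}

Let $P$ be the law of $(X,Y)$ and let $\gamma$ be the standard Gaussian law on $\R^n$. Hypercontractivity \citep{Nelson} states that, for nonnegative $\varphi$ and $\psi$,
\[
\E_P[\varphi(X)\psi(Y)]\le\norm\varphi_{L^{1+r}(\gamma)}\norm\psi_{L^{1+r}(\gamma)}.
\]
We use its known entropy form \citep{CCE}: every law $Q$ of a pair, with marginals $Q_X$ and $Q_Y$, satisfies
\begin{equation}\label{eq:hyper}
\KL(Q_X\|\gamma)+\KL(Q_Y\|\gamma)\le(1+r)\KL(Q\|P).
\end{equation}
To derive it, take $\varphi^{1+r}=dQ_X/d\gamma$ and $\psi^{1+r}=dQ_Y/d\gamma$, and use $\E_Q\log(\varphi\psi)\le\KL(Q\|P)+\log\E_P[\varphi\psi]$.

From now on let $Q$ be $P$ conditioned on the event in the hypothesis, so that $\KL(Q\|P)\le h$. Draw $(X,Y)$ from $Q$ and set
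\[
Z=\sqrt\beta\,f(X)+\xi,\qquad\beta=2h/a^2,
\]
where $\xi$ is an independent standard Gaussian vector in $\R^N$. Write $\mathcal I=I(Z;X)=I(Z;X,Y)$ for the mutual information. It is finite because $f$ is bounded.

Comparing the conditional law of $Z$ with $N(\sqrt\beta\,g(Y),I_N)$ gives
\[
I(Z;X\mid Y)\le\tfrac\beta2\,\E\norm{f(X)-g(Y)}^2\le h.
\]
By the chain rule, $I(Z;Y)\ge\mathcal I-h$. Apply \eqref{eq:hyper} to the conditional law of $(X,Y)$ given $Z$, and average over $Z$. This gives
\[
I(Z;X)+\KL(Q_X\|\gamma)+I(Z;Y)+\KL(Q_Y\|\gamma)\le(1+r)\big(\mathcal I+\KL(Q\|P)\big).
\]
Hence $2\mathcal I-h\le(1+r)(\mathcal I+h)$, and so $\mathcal I\le3Mh$.

Let $\mathrm{mmse}(t)$ be the least mean squared error in estimating $f(X)$ from $\sqrt t\,f(X)+\xi$. It is nonincreasing in $t$, and the identity of \citet{GSV} states that $\mathcal I=\frac12\int_0^\beta\mathrm{mmse}(t)\,dt$. With $U=\E[f(X)\mid Z]$, we obtain
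\[
\E\norm{f(X)-U}^2\le\frac{2\mathcal I}\beta\le3Ma^2,\qquad\E\,\KL(Q_{X|Z}\|\gamma)=\mathcal I+\KL(Q_X\|\gamma)\le4Mh.
\]
Divide these two quantities by their bounds and add them. The sum has mean at most $2$. So for some value of $Z$, with $U=u$, the conditional law $Q'$ of $X$ satisfies
\[
Q'(E)=1,\qquad\E_{Q'}\norm{f-u}^2\le6Ma^2,\qquad\KL(Q'\|\gamma)\le8Mh.
\]
By Markov's inequality, the set $F=\{x\in E:\norm{f(x)-u}\le4\sqrt M\,a\}$ has $Q'(F)\ge1/2$. Inequality~\eqref{eq:dp}, applied to $Q'$ and $\gamma$, gives $\log(1/\gamma(F))\le2(8Mh+\log2)\le18Mh$. \qed

\subsection{Proof of Lemma~\ref{lem:lift}}

Let $\mu$ be the law of $G(X)$, where $G$ is $Bs$-Lipschitz and $X$ is standard Gaussian. Write $X=rY+Y'/B$, with $Y,Y'$ independent standard Gaussian vectors and $r=\sqrt{1-B^{-2}}$. Then $M=1/(1-r)\le2B^2$.

\paragraph{Guessing a certificate from $Y$}
Given $Y$, the law of $G(X)$ is $s$-generated. By the hypothesis and stability, there is a list $g_1(Y),\dots,g_{\lfloor e^H\rfloor}(Y)$ of tuples with rational entries such that
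\begin{equation}\label{eq:guess}
\Pr[G(X)\in A_-\text{ and no $g_i(Y)$ is a $2\rho$-certificate for }G(X)\mid Y]\le p.
\end{equation}
There are countably many rational lists, and for each of them this conditional probability is Borel in $Y$. Choosing the first list that works makes the maps $g_i$ Borel.

\paragraph{Guessing a certificate from $X$}
Gram--Schmidt applied to the columns of $P_y$ gives a Borel orthonormal basis of $V(y)$, which we pad with zeros to $k$ vectors. Use it to map a fixed $\rho$-net of the ball of radius $2\Gamma\rho$ in $\R^k$ into $V(y)$. The image is a $\rho$-net of the ball of that radius in $V(y)$. For $y=G(X)$, list all tuples of these net points as $f_1(X),f_2(X),\dots$. The maps $f_j$ are bounded and Borel, and there are at most $(4\Gamma+1)^{km}\le e^H$ of them.

Suppose that $g_i(Y)$ is a $2\rho$-certificate for $G(X)$. By condition (b), there is a $j$ such that each vector of $g_i(Y)$ is within $3\rho$ of the corresponding vector of $f_j(X)$. By stability, $f_j(X)$ is a $5\rho$-certificate for $G(X)$. As points of $\R^{md}$, the two tuples are at distance at most $a:=3\sqrt m\,\rho$.

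\paragraph{Covering}
Let $F\subseteq A_-$ be any Borel set with $\mu(F)>2p$. By \eqref{eq:guess}, with probability at least $p\ge e^{-H}$ the point $G(X)$ lies in $F$ and has a $2\rho$-certificate $g_i(Y)$. So for some fixed pair $i,j$,
\[
\Pr[X\in E,\ \norm{f_j(X)-g_i(Y)}\le a]\ge e^{-3H},
\]
where $E=\{x:G(x)\in F\text{ and $f_j(x)$ is a $5\rho$-certificate for }G(x)\}$.

Lemma~\ref{lem:agree} with $h=3H$ gives a fixed tuple $\Lambda$ such that
\[
\Pr[X\in E,\ \norm{f_j(X)-\Lambda}\le17B\sqrt m\,\rho]\ge e^{-108B^2H}.
\]
By stability, $\Lambda$ is a $(22B\sqrt m\,\rho)$-certificate for a subset of $F$ of measure at least $e^{-108B^2H}$.

Start with $F=A_-$. While $\mu(F)>2p$, add such a tuple to the list and remove from $F$ the points that it certifies. The process ends after at most $e^{108B^2H}$ steps. \qed

\subsection{Proof of Lemma~\ref{lem:tree}}

Let $\mathcal L$ be the list given by the hypothesis, and put $L=3H$. The assumption on $\rho$ gives
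\begin{equation}\label{eq:small}
\rho\le\rho\sqrt L\le\frac1{100\sqrt m}.
\end{equation}

\paragraph{Construction of the tree}
The tree works in at most $m$ rounds. At the start of a round, the cell $S$ is the set of points of $S_0$ consistent with the answers so far. Let $T=S\cap A_+$. If $\mu(T)<e^{-2L}$, the tree outputs `$-$' and we discard $T$.

Otherwise, apply Lemma~\ref{lem:share} to obtain $b\in T$ and $S^*$, and discard $S^*$. For each vector $e$ of an orthonormal basis of $V(b)$, the tree locates $e\cdot(x-\bar x)$ in $[-2\sqrt d,2\sqrt d]$ by $\lceil2\log_2\Gamma\rceil$ steps of binary search. If $v$ is the difference of two points of one resulting cell, then
\begin{equation}\label{eq:cell}
\norm{P_bv}\le4\sqrt{kd}/\Gamma^2\le4/\Gamma.
\end{equation}
After $m$ completed rounds the tree outputs `$+$'.

The depth is at most $mk\lceil2\log_2\Gamma\rceil\le84K^2$. A round splits a cell into at most $\Gamma^{4k}$ parts, so at most $e^H$ cells start a round. We also discard the complement of $S_0$, and the points of $A_-$ with no $\rho$-certificate in $\mathcal L$. As in \eqref{eq:discard}, the total discarded measure is at most $p+e^{-H}$.

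\paragraph{Correctness}
A point of $A_+$ that receives the output `$-$' has been discarded. Suppose that a point $y\in A_-$ was not discarded and receives the output `$+$'. Then it passes through $m$ completed rounds, with points $b_1,\dots,b_m$.

In round $j$, use Lemma~\ref{lem:share} with $z=x=b_j$. It gives a point $y'_j$ in the current cell and vectors $u_j\in V(y)$ and $w_j\in V(b_j)$. Put $v_j=b_j-y'_j$. By \eqref{eq:small},
\[
\norm{u_j}\le\Gamma\rho,\qquad\norm{v_j}\le6\sqrt L\le\frac1{\rho\sqrt m},\qquad u_j\cdot v_j\ge1-12\rho\sqrt L\ge\frac12.
\]
For $i<j$, the points $b_j$ and $y'_j$ gave the same answers in round $i$. By \eqref{eq:cell} and \eqref{eq:small},
\[
|u_i\cdot v_j|\le\norm{w_i}\,\norm{P_{b_i}v_j}+3\rho\norm{v_j}\le\frac{4(\Gamma+3)\rho}\Gamma+18\rho\sqrt L\le\frac1{\sqrt m}.
\]
This contradicts Lemma~\ref{lem:pot}. So the tree agrees with $C$ at every point of $A$ that was not discarded. \qed

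\end{document}
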